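# Completeness of Maximal Meaningful Events under Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Desolneux, Moisan and Morel detect a structure in an image when its number of false alarms (NF), a first moment computed in noise, is small. They describe the image by the structures whose NF is locally minimal. We prove that, with suitable thresholds, this way of deciding loses almost nothing, whatever the family of structures. We assume that the noise law is known and that the likelihood ratio of each structure increases with its score, as for alignments, histogram modes and Gaussian images.

Given any test of level $\alpha$, there are thresholds which yield at most $\varepsilon$ false alarms on average and lose at most $\alpha/\varepsilon$ in power, against all structures and contrasts at once. Assume moreover that a structure does not raise the scores of those it does not meet. Then, given any localization procedure of level $\alpha$ and any metric loss bounded by 1, there is an NF whose maximal meaningful events have at most twice its risk, plus $\alpha/\varepsilon+\varepsilon$, at every single structure. The coefficient of $\alpha/\varepsilon$ in the first bound and the factor 2 in the second are optimal.

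For a pattern superimposed on binary noise, one fixed, noncomputable NF recovers with high probability the whole algorithmic randomness deficiency, up to a term logarithmic in the deficiency. Finally, we show that penalized likelihood lacks the localization property: in some easy finite models, every penalty fails.

## 1 Introduction

In the method of Desolneux, Moisan and Morel [6, 7], an image is compared with noise, one candidate structure at a time. A segment of $l$ points, $k$ of which are aligned with it, receives the number of false alarms $N^4P(k,l)$. Here $P(k,l)$ is a binomial tail and $N^4$ counts the segments of an $N\times N$ image. The segment is detected if this number is at most $\varepsilon$, and among redundant detections only the most meaningful are kept. The underlying postulate, called the Helmholtz principle, identifies perceptible structures with events that are not expected in noise.

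One half of this postulate is elementary: noise produces at most $\varepsilon$ detections on average. The other half is that nothing is lost by deciding in this way, and it is far from evident. The method ignores the dependence between overlapping candidates, and it never adds up weak evidence from several of them. Definition 2 of [7] allows general detection thresholds, and their choice is left there as an open question. We ask whether there is always a choice for which meaningful events do as well as any other algorithm.

In statistical terms the detector is a weighted Bonferroni scan. Well calibrated scans are asymptotically optimal for intervals, rectangles, segments and similar families [3, 10, 21, 22]. The proofs compute the detection boundary of the family and rely on its small metric entropy. For rich families, the known results point the other way. The maximum test misses the detection boundary of moderately sparse signals [9], and for large combinatorial classes it can be much worse than a plain average [1]; see also [2] for paths. Optimal Bonferroni weights are known for the average power of the individual tests [23], a criterion in which dependence plays no role.

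**Completeness.** We give a positive answer with no assumption on the size or geometry of the family. We suppose that the noise law is known and that the likelihood ratio of each structure is a nondecreasing function of its score. Then, for every test of level $\alpha$ and every $\varepsilon>0$, there are thresholds such that

$$\mathrm P[\text{some candidate is }\varepsilon\text{-meaningful}]\ \geqslant\ \mathrm P[\text{the test detects}]-\frac{\alpha}{\varepsilon}$$

for all structures and all contrasts. Thus, whenever detection with vanishing errors is possible, meaningful events achieve it. One does not need to know where the detection boundary lies.

Under a locality condition, maximal meaningful events also locate a single structure as well as any given procedure, up to a factor 2 and a small additive term. Maximality is taken here with respect to overlap. The authors of [7] oppose their method to maximum a posteriori and minimum description length (MDL) methods. We find a real difference: for the latter, the corresponding statement is false.

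These results have a price. The thresholds depend on the procedure to be matched, except in Section 6, where they are universal but not computable. In general they must also differ between candidates of the same size.

The construction is greedy, in the tradition of Feinstein's lemma [11]. Its basic step, which puts a new rule at the head of a decision list, is used in multi-group learning [12, 19]. Our observation is that one should take the level sets of the scores as groups, and measure the loss in pure noise. The decrease of the loss then pays for the false alarms, and optimality on all level sets integrates into a bound under every alternative. For power averaged over a prior, random thresholds in the spirit of [14] would suffice; we obtain deterministic thresholds valid for all alternatives.

Covering a rare event by simple events of small total probability is also the subject of [17, 18]. There the covering is exact and the noise parameter has to be changed. Here the noise is unchanged, and the uncovered part is small under every alternative.

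Section 2 contains the definitions and Section 3 the construction. Sections 4 and 5 apply it to detection and to localization. Section 6 treats the universal NF, and Section 7 the comparison with MDL.

## 2 Definition of meaningful events

### 2.1 Candidates and alternatives

Let $P_0$ be the law of the image $X$ in pure noise, and $E_0$ the corresponding expectation. Let $\mathcal S$ be an arbitrary set of *candidates*. Each $S\in\mathcal S$ has a *score* $k_S$, which is a real measurable function of the image. The sets

$$H(S,t)=\{k_S\geqslant t\},\qquad t\in\mathbb R,$$

are called *elementary events*.

**Definition 1 (alternative)** *A probability $Q$ is an $S$-alternative if $dQ/dP_0=f(k_S)$ for some nondecreasing function $f$. It is an alternative if it is an $S$-alternative for some $S$.*

We shall use four examples.

* **Alignments.** Finitely many pixels carry independent labels with common law $\pi$, for instance directions. A candidate is a nonempty set $S$ of $l$ pixels, together with a set of "aligned" labels of probability $p\in(0,1)$. The score is the number of aligned pixels of $S$. For $p\leqslant q\leqslant1$, let $P_{S,q}$ be obtained by raising the probability of alignment to $q$ on $S$, without changing the conditional laws of aligned and of non-aligned labels. Its density $(q/p)^{k_S}((1-q)/(1-p))^{l-k_S}$ is nondecreasing in $k_S$. In a *binary image* the labels are 0 and 1, and "aligned" means 1.
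* **Histograms.** The data are $M$ independent uniform values in $\{1,\dots,L\}$. The candidates are the intervals, and $k_S$ counts the values in $S$. Raising the probability of $S$, while keeping the law uniform inside and outside $S$, gives an $S$-alternative.
* **Gaussian images.** The pixels are independent standard normal variables, and $k_S$ is their sum over a nonempty set $S$. Adding $\mu\geqslant0$ on $S$ gives an $S$-alternative $P_{S,\mu}$.
* **Dominated models.** For any family of laws $P_\theta=f_\theta P_0$, take the parameters as candidates and $k_\theta=f_\theta$. Then $P_\theta$ is a $\theta$-alternative.

### 2.2 Number of false alarms

The following definition expresses the general thresholds of [7], in the form given in [13].

**Definition 2 (number of false alarms)** *An NF is a family of nonincreasing functions $NF(S,\cdot):\mathbb R\to[0,+\infty]$, all but countably many of which are identically infinite, such that*

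$$\sum_{S}P_0[NF(S,k_S)\leqslant u]\leqslant u\qquad\text{for all }u>0.\tag{1}$$

*A candidate is $\varepsilon$-meaningful if $NF(S,k_S)\leqslant\varepsilon$. The NF is linear if*

$$NF(S,k)=\frac{P_0[k_S\geqslant k]}{w(S)},\qquad w\geqslant0,\qquad\sum_Sw(S)\leqslant1,$$

*with the value $+\infty$ when $w(S)=0$.*

Every linear family satisfies (1). The choice made in [7] is $w=N^{-4}$.

### 2.3 Maximality

We are given a symmetric and reflexive relation on $\mathcal S$, read "$S$ meets $T$". We assume the following locality condition.

**(L)** If $T$ does not meet $S$, then $Q[H(T,t)]\leqslant P_0[H(T,t)]$ for every $t$ and every $S$-alternative $Q$.

In the first three examples, two candidates meet when they intersect. For alignments and Gaussian images, (L) follows from independence. For histograms, $P_0[H(T,t)\mid k_S]$ is nonincreasing in $k_S$, so its covariance with $f(k_S)$ is nonpositive. In any model one may also declare that all candidates meet, and (L) is then void.

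**Definition 3 (maximal meaningful candidate)** *An $\varepsilon$-meaningful candidate $S$ is maximal if $NF(S,k_S)<NF(T,k_T)$ for every $T\neq S$ which meets $S$. We write $\mathcal M$ for the set of maximal $\varepsilon$-meaningful candidates.*

By (1), $\mathcal M$ is almost surely finite under $P_0$, hence under every alternative. In [7], a segment is compared only with those which contain it or which it contains. Our requirement is stronger, and it makes distinct maximal candidates disjoint by definition.

## 3 Construction of the number of false alarms

### 3.1 From elementary events to alternatives

**Lemma 1** *Let $g$ be bounded and measurable. If $E_0[g\mathbf 1_{H(S,t)}]\leqslant0$ for all $t$, then $E_Qg\leqslant0$ for every $S$-alternative $Q$.*

**Proof :** Let $dQ/dP_0=f(k_S)$. For $u\geqslant0$, the set $\{f>u\}$ is empty or is an increasing union of half-lines $[t,+\infty)$. By dominated convergence, $E_0[g\mathbf 1_{\{f(k_S)>u\}}]\leqslant0$. Integrating over $u\geqslant 0$ gives $E_0[gf(k_S)]\leqslant0$. □

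### 3.2 Lists of events

A *list* is a finite or infinite sequence of pairs $(S_j,t_j)$ whose events $H_j=H(S_j,t_j)$ satisfy $P_0[H_j]>0$ and $\sum_jP_0[H_j]\leqslant\varepsilon$. We set

$$u_j=\sum_{i\geqslant j}P_0[H_i],\qquad NF(S,k)=\inf\{u_j:\ S_j=S,\ t_j\leqslant k\},\tag{2}$$

with $\inf\emptyset=+\infty$. Later terms of the list are thus more meaningful.

By the Borel–Cantelli lemma, almost every image lies in finitely many $H_j$. For such an image, the *rank* of $S$ is the largest $j$ such that $S_j=S$ and $H_j$ occurs. It is 0 if there is no such $j$.

**Lemma 2** *Formula (2) defines an NF. Almost surely, $\mathcal M$ is the set of candidates whose rank is positive and exceeds the rank of every other candidate they meet. In particular, $\mathcal M\neq\emptyset$ exactly when some $H_j$ occurs.*

**Proof :** Almost surely, $NF(S,k_S)$ equals $u_j$ if $S$ has rank $j>0$, and is infinite otherwise. The left side of (1) is therefore at most $\sum_{j:\,u_j\leqslant u}P_0[H_j]$. This sum is either empty or equal to one of the $u_j\leqslant u$. The description of $\mathcal M$ follows from $\varepsilon\geqslant u_1>u_2>\cdots$. If some $H_j$ occurs, the candidate of highest rank belongs to $\mathcal M$. □

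### 3.3 The main inequality

A *description* is a finite subset $\mathcal A$ of $\mathcal S$. A *cost* is a function $\rho(x,\mathcal A)\in[0,1]$, measurable in the image $x$. The next theorem says that, for any cost, the maximal meaningful events can be made to describe the image almost as well as the true structure does.

**Theorem 1** *Assume (L). Let $\alpha,\varepsilon>0$, and let $\rho$ be a cost with $E_0\rho(X,\emptyset)\leqslant\alpha$. There is a list whose NF satisfies, for every $S$ and every $S$-alternative $Q$,*

$$E_Q\,\rho(X,\mathcal M)\leqslant E_Q\,\rho(X,\{S\})+\frac\alpha\varepsilon+\varepsilon.\tag{3}$$

*The last term can be omitted when all candidates meet.*

**Proof :** Put $c=\alpha/\varepsilon$, and suppose that $m\geqslant0$ pairs have been chosen. Let $\mathcal M_m$ be the description determined by their ranks as in Lemma 2, so that $\mathcal M_0=\emptyset$. Let $Z_m(S)$ be the union of the $H_j$, $j\leqslant m$, for which $S_j$ does not meet $S$. Define

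$$r_m=\rho(X,\mathcal M_m),\qquad g_{m,S}=r_m-\rho(X,\{S\})-\mathbf 1_{Z_m(S)}-c .$$

Call $(S,t)$ *profitable* if $E_0[g_{m,S}\mathbf 1_{H(S,t)}]>0$. If no pair is profitable, we stop. Otherwise we choose a profitable pair $(S_{m+1},t_{m+1})$ such that $P_0[H_{m+1}]$ is at least half the supremum of $P_0[H(S,t)]$ over all profitable pairs.

We first check that this produces a list. Write $S=S_{m+1}$. Outside $H_{m+1}$ no rank changes, so $r_{m+1}=r_m$. On $H_{m+1}\setminus Z_m(S)$, the candidate $S$ has the highest rank and meets every candidate of positive rank, so $\mathcal M_{m+1}=\{S\}$. Since $0\leqslant\rho\leqslant1$, it follows that

$$r_{m+1}\leqslant\rho(X,\{S\})+\mathbf 1_{Z_m(S)}\qquad\text{on }H_{m+1}.$$

The pair being profitable, we get

$$E_0r_{m+1}\leqslant E_0r_m-c\,P_0[H_{m+1}].$$

As $E_0r_0\leqslant\alpha$ and $r_m\geqslant0$, summation gives $\sum_jP_0[H_j]\leqslant\alpha/c=\varepsilon$.

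Now define $Z(S)$ and $g_S$ in the same way from the complete list. We claim that

$$E_0[g_S\mathbf 1_{H(S,t)}]\leqslant0\qquad\text{for all }S,t.\tag{4}$$

If the construction stops, this is the stopping rule. Otherwise, almost every image lies in finitely many $H_j$, so $g_{m,S}\to g_S$ almost surely and boundedly. A pair violating (4) would have $P_0[H(S,t)]>0$ and would be profitable for all large $m$. We would then have $P_0[H_{m+1}]\geqslant P_0[H(S,t)]/2$ for all large $m$, which contradicts summability.

By (4) and Lemma 1,

$$E_Q\rho(X,\mathcal M)\leqslant E_Q\rho(X,\{S\})+c+Q[Z(S)].$$

Finally, (L) gives $Q[Z(S)]\leqslant\sum_jP_0[H_j]\leqslant\varepsilon$, and $Z(S)$ is empty when all candidates meet. □

## 4 Thresholds and detection power

A *test* is a measurable function $\varphi$ of the image with values in $[0,1]$. Its level is $E_0\varphi$ and its power against $Q$ is $E_Q\varphi$. We write $U$ for the event that some candidate is $\varepsilon$-meaningful. Condition (L) is not assumed in this section.

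### 4.1 Meaningful events match every test

**Theorem 2 (completeness for detection)** *Let $\alpha,\varepsilon>0$, and let $\varphi$ be a test of level at most $\alpha$. There is a linear NF such that, for every alternative $Q$,*

$$E_Q[\varphi\mathbf 1_{U^c}]\leqslant\frac\alpha\varepsilon,\qquad\text{and hence}\qquad Q[U]\geqslant E_Q\varphi-\frac\alpha\varepsilon .$$

**Proof :** Declare that all candidates meet. Apply Theorem 1 with $\rho(x,\emptyset)=\varphi(x)$, and $\rho(x,\mathcal A)=0$ for $\mathcal A\neq\emptyset$. If $W=\bigcup_jH_j$, we obtain $E_Q[\varphi\mathbf 1_{W^c}]\leqslant\alpha/\varepsilon$. Set

$$w(S)=\frac1\varepsilon\sum_{j:\,S_j=S}P_0[H_j].\tag{5}$$

These weights have sum at most 1. If $k\geqslant t_j$, then $P_0[k_{S_j}\geqslant k]\leqslant P_0[H_j]\leqslant\varepsilon w(S_j)$. Thus $W\subset U$ for the linear NF with weights $w$. □

For a class $\mathcal Q$ of alternatives, define the minimax risks

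$$R=\inf_\varphi\Big(E_0\varphi+\sup_{Q\in\mathcal Q}E_Q[1-\varphi]\Big),\qquad R_{NF}=\inf_{\varepsilon,w}\Big(\varepsilon+\sup_{Q\in\mathcal Q}Q[U^c]\Big).$$

**Corollary 1** *For every class of alternatives, $R\leqslant R_{NF}\leqslant2\sqrt R$.*

**Proof :** The first inequality follows from $P_0[U]\leqslant\varepsilon$. The second is trivial if $R=1$. Otherwise, take a test whose two errors are bounded by $\alpha>0$ and $\beta$, with $r=\alpha+\beta\leqslant1$ arbitrarily close to $R$. Theorem 2 with $\varepsilon=\sqrt\alpha$ gives $R_{NF}\leqslant2\sqrt\alpha+r-\alpha\leqslant2\sqrt r$. □

In particular, consider any sequence of testing problems with a simple null hypothesis which dominates the alternatives. If some tests have vanishing errors, then so do some weighted Bonferroni combinations of the individual likelihood ratio tests.

**Remark :** For alignments, one may average $w$ with the uniform weights $N^{-4}$. At level $2\varepsilon$ this retains both the guarantee of Theorem 2 and all the $\varepsilon$-meaningful segments of [7].

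### 4.2 What cannot be improved

**Proposition 1** *Consider binary images with $p$ fixed.*

1. *In the power bound of Theorem 2, $\alpha/\varepsilon$ cannot be replaced by $\kappa\alpha/\varepsilon$ with $\kappa<1$, even if nonlinear NFs are allowed.*
2. *There are families with $R\to0$ for which no NF depending only on the size and the score of a candidate ever gives a 1-meaningful event.*

**Proof :** A candidate of size $l$ which is $\varepsilon$-meaningful in some image contributes at least $p^l$ to the sum (1) at $u=\varepsilon$.

1. Let $\alpha<\varepsilon$, and take $m=\lfloor\varepsilon p^{-l}\rfloor+1$ disjoint candidates of size $l$. Let $\varphi$ equal $c=\alpha/(mp^l)$ if some candidate is entirely aligned, and 0 otherwise. Its level is at most $\alpha$, and its power against each $P_{S,1}$ is $c$. Since $mp^l>\varepsilon$, any NF leaves some $S$ which is never $\varepsilon$-meaningful, and then $P_{S,1}[U]\leqslant\varepsilon$. The loss is at least $c-\varepsilon$, which tends to $\alpha/\varepsilon-\varepsilon$ as $l\to\infty$. Now let $\varepsilon\to0$ with $\alpha/\varepsilon$ fixed.

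2. Take all subsets of size $l=\lceil n^{2/3}\rceil$ among $n$ pixels, and the alternatives $P_{S,q}$ with $q>p$ fixed. The mean of the total count shifts by $l(q-p)$ and its variance is at most $n$, so $R\to0$. On the other hand, $\binom nlp^l\geqslant(np/l)^l>1$ for large $n$. □

In the second example, Corollary 1 shows that unequal weights do succeed. The scan fails on this family only because it treats all candidates alike.

### 4.3 Comparison at equal levels

Theorem 2 is useful when $\varepsilon$ is larger than $\alpha$. We can take $\varepsilon=\alpha$ if we concede a little contrast instead.

**Theorem 3** *Consider alignments with finitely many labels, the least probable of which has probability $a>0$. Let $0<\tau<1$, and put*

$$h=\frac{1}{1-2a}\ln\frac{1-a}{a}\quad\Big(h=2\text{ if }a=\tfrac12\Big),\qquad\gamma=\frac{1-\tau^{4/h}}{2(1+\tau^{4/h})}.$$

*For every test $\varphi$ of level at most $\varepsilon$, there is a linear NF such that*

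$$P_{S,q}[U]\geqslant E_{S,\,p+\tau(q-p)}\,\varphi-\varepsilon^\gamma\qquad\text{for all }S\text{ and all }q\in[p,1].$$

*For Gaussian images, one has likewise $P_{S,\mu}[U]\geqslant E_{S,\tau\mu}\varphi-\varepsilon^\gamma$, with $h=2$.*

**Proof :** Keep each label with probability $\tau$ and otherwise redraw it from $\pi$, independently. Let $\psi(x)$ be the expectation of $\varphi$ on the image thus obtained from $x$. Then $E_{S,q}\psi=E_{S,p+\tau(q-p)}\varphi$.

We use the hypercontractive inequality

$$\|\psi\|_{L^2(P_0)}\leqslant\|\varphi\|_{L^s(P_0)},\qquad s=1+\tau^{4/h}.$$

For one pixel it is the dual form of [8, Theorems 3.5 and A.1], and it extends to products by Minkowski's inequality. Since $\varphi^s\leqslant\varphi$, the test $\psi^2$ has level at most $\varepsilon^{2/s}$. Applying Theorem 2 to $\psi^2$, we get

$$E_Q[\psi\mathbf 1_{U^c}]\leqslant\big(E_Q[\psi^2\mathbf 1_{U^c}]\big)^{1/2}\leqslant\varepsilon^{1/s-1/2}=\varepsilon^\gamma .$$

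Hence $Q[U]\geqslant E_Q\psi-\varepsilon^\gamma$. In the Gaussian case, take $\psi(x)=E_0\varphi(\tau x+\sqrt{1-\tau^2}X)$ and use Nelson's inequality [16], for which $s=1+\tau^2$. □

With $1-\tau=(\ln(1/\varepsilon))^{-1/2}$ and $a$ fixed, the losses in contrast and in power both vanish as $\varepsilon\to0$. They do so uniformly over image sizes, families and tests.

### 4.4 Computation of the thresholds

**Proposition 2** *Assume that there are $J<\infty$ distinct elementary events of positive probability, and that one can sample from $P_0$ conditioned on each of them. Let $\varphi$ have level at most $\alpha$, and let $c=\alpha/\varepsilon$ and $0<\delta<1$. With $J\lceil3c^{-1}\ln(J/\delta)\rceil$ evaluations of $\varphi$, one obtains with probability at least $1-\delta$ a linear NF such that $Q[U]\geqslant E_Q\varphi-4c$ for every alternative $Q$.*

**Proof :** Examine each event $H$ once. Let $W$ be the union of the events accepted so far. Estimate $b=E_0[\varphi\mathbf 1_{W^c}\mid H]$ from $m=\lceil3c^{-1}\ln(J/\delta)\rceil$ new samples, and accept $H$ if the estimate is at least $2c$.

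By Chernoff's bounds, the probability of accepting when $b\leqslant c$, or of rejecting when $b\geqslant4c$, is at most $e^{-mc/3}\leqslant\delta/J$. Suppose that neither ever happens. Each accepted event lowers $E_0[\varphi\mathbf 1_{W^c}]$ by at least $cP_0[H]$, so the probabilities of the accepted events sum to at most $\varepsilon$. Since $W$ only grows, at the end $E_0[\varphi\mathbf 1_{W^c}\mid H]\leqslant4c$ for all $H$. We conclude by Lemma 1 and (5). □

For the segments of an $N\times N$ image, $J=O(N^5)$ and the conditional laws are explicit. The test $\varphi$ may be any black box.

## 5 Maximal meaningful events as estimators

### 5.1 One structure

A *procedure* $D$ maps images to descriptions, and its level is $P_0[D\neq\emptyset]$. We assume that the events and losses attached to $D$ below are measurable. Given a pseudometric on $\mathcal S$, a description is *$r$-correct for $S$* if it consists of exactly one candidate, at distance at most $r$ from $S$.

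**Theorem 4 (completeness for localization)** *Assume (L). Let $\alpha,\varepsilon>0$, and let $D$ be a procedure of level at most $\alpha$.*

1. *For every pseudometric $d\leqslant1$ on descriptions, there is an NF such that, for all $S$ and all $S$-alternatives $Q$,*
$$E_Q\,d(\mathcal M,\{S\})\leqslant2E_Q\,d(D,\{S\})+\frac\alpha\varepsilon+\varepsilon .$$
2. *For every pseudometric on $\mathcal S$ and every $r\geqslant0$, there is an NF such that, for all $S$ and all $S$-alternatives $Q$,*
$$Q[\mathcal M\text{ is not }2r\text{-correct for }S]\leqslant2Q[D\text{ is not }r\text{-correct for }S]+\frac\alpha\varepsilon+\varepsilon.\tag{6}$$

**Proof :** For the first statement, apply Theorem 1 to $\rho(x,\mathcal A)=d(D(x),\mathcal A)$, and use $d(\mathcal M,\{S\})\leqslant d(D,\mathcal M)+d(D,\{S\})$.

For the second, let $\rho(x,\mathcal A)=0$ in two cases: when $\mathcal A=D(x)=\emptyset$, and when $\mathcal A=\{T\}$ and $D(x)$ is $r$-correct for $T$. Let $\rho=1$ otherwise. Then $E_0\rho(X,\emptyset)\leqslant\alpha$. If $\rho(X,\{S\})=\rho(X,\mathcal M)=0$, then $\mathcal M$ is $2r$-correct for $S$. The left side of (6) is thus at most $E_Q\rho(X,\{S\})+E_Q\rho(X,\mathcal M)$, and (3) concludes. □

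Inequality (6) controls missed, duplicated and misplaced detections together.

**Remark :** The factor 2 in the first statement is optimal. In a binary image, take disjoint sets $S_0$ and $C$ of size $l$, and let $S_i=C\cup\{i\}$ for $m$ further pixels $i=1,\dots,m$. The candidates are $S_0,\dots,S_m$. Put $d(\{S_0\},\{S_i\})=1/2$, and let all other distances between distinct descriptions be 1.

The procedure which answers $\{S_0\}$ when $C$ is entirely aligned, and $\emptyset$ otherwise, has level $p^l$ and risk $1/2$ under each $P_{S_i,1}$, $i\geqslant1$. For any NF, $P_{S_i,1}[\mathcal M=\{S_0\}]\leqslant\varepsilon$. Moreover $\sum_{i\geqslant1}P_{S_i,1}[\mathcal M=\{S_i\}]\leqslant1/p$, because $P_{S_i,1}\leqslant p^{-1}P_{C,1}$. For some $i$, the risk of $\mathcal M$ is therefore at least $1-\varepsilon-1/(pm)$. Take $\varepsilon=p^{l/2}$ and let $l,m\to\infty$.

### 5.2 Several structures

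In the alignment model, let $V(S)$ be the union of all candidates which meet a candidate meeting $S$.

**Corollary 2** *Use the NF of (6). Plant candidates $S_1,\dots,S_n$ in the same image, with probabilities of alignment $q_1,\dots,q_n\geqslant p$, and assume that $S_j\cap V(S_i)=\emptyset$ for $j\neq i$. Let $e_i$ be the right side of (6) for $P_{S_i,q_i}$. With probability at least $1-(n+1)\varepsilon-\sum_ie_i$, the set $\mathcal M$ consists of exactly $n$ candidates $T_1,\dots,T_n$, with $T_i$ within distance $2r$ of $S_i$.*

**Proof :** The set $\mathcal M^i$ of members of $\mathcal M$ which meet $S_i$ depends only on the pixels of $V(S_i)$. It therefore has the same law as under $P_{S_i,q_i}$. Under that law, $\mathcal M^i=\mathcal M$ with probability at least $1-\varepsilon$, by (1). Hence $\mathcal M^i$ is $2r$-correct for $S_i$ with probability at least $1-e_i-\varepsilon$. No candidate meets two of the $S_i$. The probability that a candidate meeting none of them is $\varepsilon$-meaningful is at most $\varepsilon$. □

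**Remark :** Some separation is necessary. Arrange five large equal blocks of binary pixels in a circle, and take the unions of two adjacent blocks as candidates. Let $S$ have the smallest NF when entirely aligned, and plant with $q=1$ the two other candidates which meet $S$. This scene is easy to identify. Yet $S$ is entirely aligned, so neither planted candidate is maximal. To treat such scenes, one must admit unions as candidates before applying Theorem 4.

## 6 A universal number of false alarms

The thresholds above are adapted to a given competitor. We now remove this dependence. Consider binary images of $n$ pixels, with $p$ rational, and let every nonempty set of pixels be a candidate. The alternative $P_{S,1}$ is then the law of an arbitrary pattern $S$ superimposed on noise.

Let $K(\cdot\mid n)$ be the prefix Kolmogorov complexity given $n$. We use two standard facts [15].

* Kraft's inequality: $\sum_y2^{-K(y\mid n)}\leqslant1$.
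* The coding theorem: if $\nu(y\mid n)\geqslant0$ is lower semicomputable in $(y,n)$ and $\sum_y\nu(y\mid n)\leqslant1$, then $\nu(y\mid n)\leqslant C2^{-K(y\mid n)}$, with $C$ independent of $y$ and $n$.

By the first fact, $NF^*(S,k)=2^{K(S\mid n)}P(k,|S|)$ is a linear NF. Define

$$\sigma(x)=-\log_2\min_SNF^*(S,k_S(x)),\qquad\Delta(x)=-\log_2P_0(x)-K(x\mid n).$$

The number $\sigma$ only involves counting aligned pixels. The number $\Delta$ is the *randomness deficiency*, which accounts for every effectively detectable departure from noise. In algorithmic statistics, related comparisons for restricted families of models hold up to terms of order $\log n$ [20]. Such a term is as large as the logarithm of the factor $N^4$ itself. The following bounds do not involve $n$.

**Theorem 5** *There is a constant $C$, depending only on $p$ and on the universal machine, with the following properties.*

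1. *For every image, $\Delta\geqslant\sigma-2\log_2(2+\sigma^+)-C$.*
2. *For every alternative $Q$ and every integer $b\geqslant1$, with $Q$-probability at least $1-2^{-b}$,*
$$\sigma\geqslant\Delta-4\log_2(2+\Delta^+)-2b-C .$$

**Proof :** The coding theorem applied to $P_0$ gives $\Delta\geqslant-C$. The candidate made of all pixels gives $\sigma\geqslant-C$. This settles the first statement when $\sigma\leqslant1$, and the second when $\Delta\leqslant1$.

For $j\geqslant1$, the set $\{\sigma>j\}$ can be enumerated from $(n,j)$, and it has probability at most $2^{-j}$ by (1). The coding theorem applied to

$$\nu(x\mid n)=P_0(x)\sum_{j\geqslant1}\frac{2^j}{j(j+1)}\mathbf 1_{\{\sigma(x)>j\}}$$

shows that $\Delta\geqslant j-2\log_2(j+1)-C$ when $\sigma>j$. Taking $j=\lceil\sigma\rceil-1$ proves the first statement.

The set $A_j=\{\Delta>j\}$ can also be enumerated from $(n,j)$, and $P_0[A_j]\leqslant2^{-j}$ by Kraft's inequality. Put $c_{j,b}=2^{-b}/(j(j+1))$, so that $\sum_{j,b\geqslant1}c_{j,b}=1$. For each $(j,b)$, we enumerate $A_j$ and accept elementary events as follows. Let $A$ be the part enumerated so far, and $W$ the union of the accepted events. After each new element, and as long as some elementary event $H$ satisfies

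$$P_0[(H\cap A)\setminus W]>c_{j,b}P_0[H],$$

accept the first one. There are finitely many events and all probabilities are rational, so this is effective.

The sets $(H\cap A)\setminus W$ at the times of acceptance are disjoint subsets of $A_j$. The probabilities of the accepted events thus sum to at most $2^{-j}/c_{j,b}$. Since $A_j$ is finite, $W$ reaches a final value $W_{j,b}$, and Lemma 1 gives

$$Q[A_j\setminus W_{j,b}]\leqslant c_{j,b}.\tag{7}$$

Whenever an event $H(S,t)$ is accepted for $(j,b)$, add $2^jc_{j,b}^2P_0[H(S,t)]$ to the weight of $S$. The resulting weights are lower semicomputable and have sum at most $\sum_{j,b}c_{j,b}=1$. By the coding theorem, every image in $W_{j,b}$ has a candidate with $NF^*\leqslant C2^{-j}c_{j,b}^{-2}$. Hence

$$\sigma\geqslant j-4\log_2(j+1)-2b-C\qquad\text{on }W_{j,b}.$$

By (7), with probability at least $1-2^{-b}$ the image lies in none of the sets $A_j\setminus W_{j,b}$. If then $\Delta>1$, we take $j=\lceil\Delta\rceil-1$. □

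By averaging, the second statement also holds for any random pattern independent of the noise. For such images, the theorem gives a precise form to the Helmholtz principle: with high probability, a large departure from randomness of any effective kind shows up in the count of a single set.

## 7 About minimum description length

### 7.1 Recalibrated likelihoods

Theorem 1 also applies to pure estimation. General estimators such as those of [4, 5] are analysed in Hellinger distance, through bounds on the complexity of the model. The next result instead compares risks directly, for any bounded pseudometric.

**Corollary 3** *Let $P_\theta=f_\theta P_0$ be a dominated model, $d\leqslant1$ a pseudometric on the parameters, $\hat\theta$ an estimator, and $\eta>0$. There are nonincreasing functions $NF(\theta,\cdot)$ such that the minimizer $\tilde\theta$ of $NF(\theta,f_\theta(X))$ satisfies*

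$$E_\theta d(\tilde\theta,\theta)\leqslant2E_\theta d(\hat\theta,\theta)+\eta\qquad\text{for all }\theta.$$

**Proof :** Let all candidates meet. Take $\rho(x,\{\theta\})=d(\hat\theta(x),\theta)$, and $\rho=1$ on other descriptions. Apply Theorem 1 with $\alpha=1$ and $\varepsilon=1/\eta$. Almost surely, either $\mathcal M=\{\tilde\theta\}$, or all values of the NF are infinite and we give $\tilde\theta$ a fixed value. In both cases $d(\hat\theta,\tilde\theta)\leqslant\rho(X,\mathcal M)$. The triangle inequality concludes. □

### 7.2 Penalized likelihood is not complete

On a finite sample space, a *penalized estimator* returns a maximizer of $w_\theta P_\theta(x)$, for fixed weights $w_\theta\geqslant0$. It gives no answer if the maximum is 0. This covers maximum a posteriori estimators, two-part MDL and maximum likelihood on a sieve. We show that Corollary 3 fails for this class, with any constant in place of 2.

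**Theorem 6** *Let $0<\eta<1/2$. There are a constant $C_\eta$ and arbitrarily large finite models $\Theta$, each divided into two classes, with the following properties.*

1. *Some rule finds the class with error probability at most $C_\eta\ln\ln|\Theta|/\ln|\Theta|$ under every $P_\theta$.*
2. *Every penalized estimator, however ties are broken, finds the class with probability less than $2\eta$ under some $P_\theta$.*

**Proof :** Write $\lambda_n=1+\frac12+\dots+\frac1n$. Take $n$ so large that $\beta=e/(\eta\lambda_n)\leqslant\eta$, and let $m$ be the least odd integer with $m\geqslant4\ln\lambda_n$. Let $\Theta$ be the set of vertices of the $n$-ary tree of depth $m$, with root $o$ and $L=n^m$ leaves. The class of a vertex is the parity of its depth.

The sample space is a disjoint union of cells. Each vertex $v$ other than a leaf has its own copy $F_v$ of $\mathbb Z/n\mathbb Z$. One more cell $F_*$ consists of the vectors $(x_u)$, indexed by the leaves, with entries in $\{1,\dots,L\}$. We set $P_\theta=(1-\beta)G_\theta+\beta B_\theta$, where:

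* $G_o$ is uniform on $F_*$;
* if $u$ is the $i$-th child of $v$, then $G_u$ gives mass $1/(j\lambda_n)$ to the point $i+j$ of $F_v$, for $1\leqslant j\leqslant n$;
* if $v$ is not a leaf, then $B_v$ is uniform on $F_v$;
* if $u$ is a leaf, then $B_u$ has density $L/(\lambda_Lx_u)$ with respect to $G_o$.

Consider the rule which answers the class of the children of $v$ on $F_v$, and the class of $o$ on $F_*$. Its error probability is $\beta$ under every law. Since $\ln|\Theta|$ is of order $\ln n\,\ln\ln n$, the first statement follows.

Suppose now that a penalized estimator is right with probability at least $2\eta$ under every $P_\theta$. It is then right with probability at least $\eta$ under every $G_\theta$. We shall show that the weights must grow along the tree, and that the root cannot then compete with the leaves.

Only $v$ and its children charge $F_v$, and the average of the laws $G_u$ of these children is uniform. So some child is a maximizer at no fewer than $\eta n$ points of $F_v$. The $i$-th child $u$ can be a maximizer at $i+j$ only if $w_u/(j\lambda_n)\geqslant\beta w_v/n$. When $w_v>0$, this holds for at most $nw_u/(\beta\lambda_nw_v)$ values of $j$. Thus, in all cases,

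$$\sum_{u\text{ child of }v}w_u\geqslant\eta\beta\lambda_nw_v=e\,w_v,\qquad\text{so that}\qquad\sum_{u\text{ leaf}}w_u\geqslant e^mw_o.\tag{8}$$

Only the root and the leaves charge $F_*$, and they belong to different classes. So $w_o>0$, and the root is a maximizer with $G_o$-probability at least $\eta$. This requires $x_u\geqslant La_u$ for every leaf, where $a_u=\beta w_u/(\lambda_Lw_o)$. Under $G_o$ these conditions are independent, and each has probability at most $(1-a_u+1/L)^+\leqslant e^{1/L-a_u}$. By (8),

$$\eta\leqslant\exp\Big(1-\sum_ua_u\Big)\leqslant\exp\big(1-\beta e^m/\lambda_L\big).$$

Since $\lambda_L\leqslant m\lambda_n$ and $\eta\ln(e/\eta)\leqslant1$, we obtain $e^{m+1}\leqslant m\lambda_n^2$. But $\lambda_n^2\leqslant e^{m/2}$ and $m\leqslant e^{m/2}$, which is a contradiction. □

The rate in Theorem 6 is optimal up to the factor $\ln\ln|\Theta|$, as the last proposition shows.

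**Proposition 3** *Let a finite model $\Theta$ on a finite sample space be divided into classes. If some rule finds the class with error probability at most $\beta\in(0,1)$ under every law, then some penalized estimator does so with error probability at most $2\beta+6\beta\lceil\log_2(2|\Theta|/\beta)\rceil$.*

**Proof :** Let $D_\theta$ be the set where the rule answers the class of $\theta$. Break ties by a fixed order. Let $M(x)=\max_\theta w_\theta P_\theta(x)$, and let $B$ be the set where the class of the maximizer differs from the answer of the rule. Define

$$\Phi=\sum_{x\in B}M(x)+\beta\sum_\theta w_\theta .$$

We start from $w\equiv1$, for which $\Phi\leqslant2\beta|\Theta|$.

Suppose that, for some $\theta$ and $v>0$, the set

$$E=\{x\in B\cap D_\theta:\ \tfrac v2P_\theta(x)\leqslant M(x)<vP_\theta(x)\}$$

satisfies $P_\theta[E]\geqslant6\beta$. Then $v>w_\theta\geqslant1$, and we raise $w_\theta$ to $v$. The first sum in $\Phi$ loses at least $3\beta v$ on $E$, does not increase on the rest of $D_\theta$, and gains at most $\beta v$ outside $D_\theta$. The second term gains at most $\beta v$. So $\Phi$ decreases by at least $\beta$, and this step can be repeated only finitely many times.

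At the end, $\sum_xM(x)\leqslant\sum_\theta w_\theta\leqslant2|\Theta|$. Under $P_\theta$, the ratio $M/P_\theta$ is at least 1, and it reaches $2|\Theta|/\beta$ with probability at most $\beta$. Splitting the remaining values into dyadic intervals gives

$$P_\theta[B\cap D_\theta]\leqslant\beta+6\beta\lceil\log_2(2|\Theta|/\beta)\rceil .$$

The estimator is right on $D_\theta\setminus B$, and $P_\theta[D_\theta^c]\leqslant\beta$. □
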